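\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ov}{\overline}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\First}{\mathrm{First}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\Bit}{\mathrm{Bit}}
\newcommand{\Less}{\mathrm{Less}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Cell}{\mathrm{Cell}}

\begin{document}

\title[Size dependence in ERGMs]{On size dependence at phase transitions in exponential random graph and hypergraph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider dense exponential random graph models with finitely many subgraph densities, not necessarily connected, and with parameters of either sign that do not depend on the number $n$ of nodes. For directed edges and outward stars, Aristoff and Zhu proved that the edge probability converges even on the phase transition curve, and they found three decay rates for the edge variance. We ask how much of this survives with other statistics. For every set $L$ of integers decidable in polynomial time, such as the primes, we construct a model on ordered triples whose edge density concentrates at one value when $n\in L$ and at another when $n\notin L$. For graphs, directed or undirected, we prove a lower bound which rules this out even when $L$ is the set of even numbers. Nevertheless there are graph models of both kinds in which the edge probability has no limit, and the possible decay exponents of the edge variance are exactly the numbers in $[0,2]$.
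\end{abstract}

\maketitle

\section{Introduction}

Exponential random graph models (ERGMs) assign probabilities to networks according to the densities of a few small subgraphs. Large networks are usually studied by fixing the parameters and letting the number $n$ of nodes grow. Chatterjee and Diaconis~\cite{CD} showed that the scaled logarithm of the normalization constant then converges to a free energy, and Radin and Yin~\cite{RY} found curves of first order phase transitions along which the free energy is not differentiable. By convexity, the mean edge density converges wherever the free energy is differentiable in the edge parameter. At a first order transition, the free energy does not determine what happens.

Aristoff and Zhu~\cite{AZ} answered this question for the directed model with edges and outward $p$-stars. In their model the probability of a given edge converges at every parameter value. On the transition curve the limit is an explicit convex combination of the densities on the two sides. The variance of the edge density has order $n^{-2}$ off the curve, $n^{-1}$ on it, and $n^{-3/2}$ at its endpoint. They posed the problem of finding similar results for more general directed models and for undirected models.

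Much has since been learned about undirected models with nonnegative interaction parameters. Away from critical points and phase coexistence, the edge density is asymptotically Gaussian with variance of order $n^{-2}$; see Fang et al.~\cite{FLSZ} and Winstein~\cite{W}, and see Mukherjee and Winstein~\cite{MW} for fluctuations within one of several coexisting phases. Critical points were treated by Mukherjee and Xu~\cite{MX} for two-stars, by Liu et al.~\cite{LSSX} for triangles, and by Miao and Zhao~\cite{MZ} for general subgraphs. At a critical point of order $2m$, the last paper finds variances of order $n^{-2m/(2m-1)}$ and $n^{-2/m}$, depending on corrections of order $1/n$ to the parameters. All of these exponents are rational. We know of no earlier dense model with fixed parameters in which the edge probability was shown to have no limit.

We show that the conclusions of~\cite{AZ} do not extend to general models, and we measure how badly they fail. For graphs, the edge probability can oscillate, and the variance exponent can vary continuously along a line of parameters. For relations on triples, the sizes $n$ at which each phase appears can be prescribed by an arbitrary polynomial time algorithm, while the variance still tends to zero as in~\cite{AZ}. A lower bound shows that triples are needed for this.

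Our examples use many subgraphs and carefully chosen parameters of both signs, and the one on triples takes effect only for enormous $n$. They limit what a general theorem can say. They do not bear on models with nonnegative interactions.

\subsection{The model}

Let $r\in\{2,3\}$ and $[n]=\{1,\dots,n\}$. A directed network of arity $r$ is an array $X\in\{0,1\}^{[n]^r}$. For $r=2$ this is a directed graph with loops allowed, as in~\cite{AZ}. Arrays with $r=3$ occur in social network analysis, where $X_{ijk}$ records whether $k$ reports a tie from $i$ to $j$; see Krackhardt~\cite{Kr}.

A \emph{pattern} $H$ consists of a finite vertex set $V(H)$ and a set $E(H)$ of edges, each of which is an $r$-tuple of distinct vertices. It need not be connected. Its density in $X$, and the edge density of $X$, are
\[
t(H,X)=n^{-|V(H)|}\sum_{\phi:V(H)\to[n]}\ \prod_{f\in E(H)}X_{\phi(f)},
\qquad e(X)=n^{-r}\sum_{f\in[n]^r}X_f .
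\]
A \emph{directed ERGM of arity $r$} is given by patterns $H_1,\dots,H_J$ and a vector $\beta\in\mathbb R^J$, none of which depend on $n$:
\begin{equation}\label{ERGM}
\PP_n(X)=Z_n^{-1}e^{\mathcal H_n(X)},\qquad
\mathcal H_n(X)=n^r\sum_{s=1}^J\beta_s\,t(H_s,X).
\end{equation}
We put $\psi_n=n^{-r}\log Z_n$. An \emph{undirected ERGM} is defined by the same formulas with $r=2$, with $X$ and the $H_s$ simple undirected graphs, as in~\cite{CD}. By a \emph{graph model} we mean a directed ERGM of arity two or an undirected ERGM.

\subsection{Size dependence in statistical physics and logic}

Newman and Stein~\cite{NS} called the failure of finite volume Gibbs measures to converge \emph{chaotic size dependence}. It is known to occur in the presence of random fields, couplings or boundary conditions; see K\"ulske~\cite{Ku} and van Enter et al.~\cite{EMN}. The model~\eqref{ERGM} has no disorder and no boundary, and it is invariant under relabeling of the nodes.

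Computation has been built into lattice models by Chazottes and Hochman~\cite{CH}, to prevent convergence as the temperature tends to zero, and by Bausch et al.~\cite{BCLPW}, to change the ground state at a very large size. It also appears in extremal problems for graphs and hypergraphs~\cite{HN,CKM,LL}. These constructions concern ground states or vanishing temperature, whereas our temperature is fixed. It is classical that hard first order constraints can test arithmetic properties of the size of a structure~\cite{JS}, and we use the usual encoding of a computation by such constraints. For the convergence question with soft constraints, see Koponen~\cite{Ko}.

The difficulty in~\eqref{ERGM} is that no constraint is hard. One violation of a clause with more than $r$ variables costs $o(1)$. Moreover, the densities $t(H,X)$ do not change when every node is duplicated, so the value of $n$ has to be recovered with the help of entropy.

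\subsection{Hidden variables at a first order transition}

Our starting point is the mechanism found in~\cite{AZ}. On the transition curve, each row of the adjacency matrix chooses between two densities, so each row carries a hidden spin. We show that the spins can be read by polynomials in the row averages with negligible error. One can therefore impose any polynomial interaction on them.

When $r=2$ the spins sit on the nodes. When $r=3$ they sit on pairs of nodes and form a hidden colored graph, with entropy of order $n^2$ and energy of order $n^3$. We use the range of scales between these two to make the hidden graph split into a small power of $n$ classes, read the binary digits of $n$, and run a Turing machine on them.

Section~\ref{RESULTS} states the results. Section~\ref{ESTIMATES} states the estimates behind them, and Section~\ref{PROOFS} contains all the proofs.

\section{Notation and results}\label{RESULTS}

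The letters $c$ and $C$, and the constants implied by $O(\cdot)$ and $\asymp$, denote positive numbers that may depend on the model but not on $n$. For a set $L$ of positive integers, put $L(n)=1$ if $n\in L$ and $L(n)=0$ otherwise. Polynomial time means time polynomial in the number of binary digits of $n$.

Our main result is the following example.

\begin{theorem}\label{main}
Let $L$ be decidable in polynomial time, and let $0<p_0<p_1<1$. There are a directed ERGM of arity three and a constant $c>0$ such that, for all large $n$,
\[
\PP_n\left(|e(X)-p_{L(n)}|>n^{-c}\right)\le \exp(-n^{c}).
\]
In particular,
\[
\Var_n(e(X))\to0\qquad\text{and}\qquad \PP_n(X_{123}=1)-p_{L(n)}\to0 .
\]
Moreover, $\psi_n=\psi+O(n^{-1})$ for a constant $\psi$.
\end{theorem}

Thus the free energy converges at least as fast as in~\cite[Theorem 1]{AZ}, and the edge density concentrates as it does there. Yet the edge probability converges only if $L$ or its complement is finite.

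\begin{remark}
(i) Primality is decidable in polynomial time~\cite{AKS}. So one fixed model has edge density close to $0.99$ for all large prime $n$, and close to $0.01$ for all large composite $n$. In another, the edge probability converges if and only if there are finitely many twin primes.

(ii) For rational $p_0,p_1$ the construction is effective. From a machine deciding $L$ it computes the patterns, and it computes the parameters as rational combinations of $1$ and logarithms of rationals. Given a program, let $L$ be the set of even $n$ such that the program halts within $\log_2 n$ steps. The edge probability then converges exactly when the program never halts. Hence no algorithm decides whether the edge probability of a model of arity three converges.
\end{remark}

The next theorem shows that three is the smallest arity for which Theorem~\ref{main} holds. Let $\partial L=\{n:L(n)\ne L(n+1)\}$.

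\begin{theorem}\label{lower}
Consider any graph model, any set $L$ of positive integers, and any $0<p_0<p_1<1$. Put
\[
\varepsilon_n=\begin{cases}\PP_n(e(X)<p_1),&n\in L,\\ \PP_n(e(X)>p_0),&n\notin L.\end{cases}
\]
Then there is $C$ such that, for all $N$,
\[
\sum_{n\in\partial L,\ n\le N}\log\frac1{\max(\varepsilon_n,\varepsilon_{n+1})}\le CN .
\]
In particular, if $\varepsilon_n\to0$, then $\partial L$ has density zero.
\end{theorem}

So the edge density of a graph model cannot follow the parity of $n$ with error probability tending to zero. By Chebyshev's estimate for the primes, it cannot follow primality with error probability smaller than every power of $n$. The statement about parity is sharp, since any fixed error probability can be attained.

\begin{theorem}\label{parity}
For every $\varepsilon\in(0,1/20)$ there are graph models, one directed and one undirected, such that for large $n$,
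\begin{align*}
\PP_n(e(X)\ge0.9)&\ge1-\varepsilon\quad\text{if $n$ is even},\\
\PP_n(e(X)\le0.8)&\ge1-\varepsilon\quad\text{if $n$ is odd}.
\end{align*}
In these models $\PP_n(X_{12}=1)$ has no limit, and $\Var_n(e(X))\asymp1$.
\end{theorem}

Finally, we determine how far the list $1,\frac32,2$ of variance exponents in~\cite{AZ} can be extended.

\begin{theorem}\label{variance}
(i) In every graph model, $\Var_n(e(X))\ge cn^{-2}$ for $n\ge2$.

(ii) In both the directed and the undirected case, there are patterns $H_1,\dots,H_J$ and vectors $\beta',\beta''\in\mathbb R^J$ such that, for every $\theta\in(0,2]$, the graph model with parameter $\beta'+\theta^{-1}\beta''$ satisfies
\[
\Var_n(e(X))\asymp\left(\frac{\log n}{n}\right)^{\theta}.
\]
\end{theorem}

Together with Theorem~\ref{parity}, this shows that a graph model with $\Var_n(e(X))=n^{-\theta+o(1)}$ exists if and only if $0\le\theta\le2$.

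We do not know whether, in a graph model, vanishing of the variance forces the edge probability to converge. We also have not extended Theorem~\ref{main} to undirected hypergraphs.

\section{Key estimates}\label{ESTIMATES}

We write $\av{\cdot}$ for the average over all free indices, each ranging over $[n]$. Fix $q$, and call the elements of $\Sigma=\{0,1\}^q$ colors. A \emph{hidden configuration} $Y$ assigns a color $Y_I$ to each row $I\in[n]^{r-1}$. Equivalently, it consists of $q$ subsets of $[n]$ if $r=2$, and of $q$ binary relations on $[n]$ if $r=3$.

A \emph{density polynomial} is a fixed linear combination of averages of products of bits of $Y$. An example with two relations $R,S$ is $\av{R_{ij}S_{jk}}-2\av{R_{ij}}$. When $r=3$ we require each factor to carry two different index variables, so $\av{R_{ii}}$ is not allowed. Products of density polynomials are again density polynomials. The same formulas make sense for arrays with values in $\mathbb R^q$, and on arrays with bounded entries, telescoping gives
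\begin{equation}\label{lip}
|T(Y)-T(Y')|\le C\av{|Y_I-Y'_I|}.
\end{equation}
A density polynomial $T$ defines a \emph{hidden model}
\[
\mu_n(Y)=\mathcal Z_n^{-1}e^{-n^rT(Y)},\qquad \mathcal Z_n=\sum_Ye^{-n^rT(Y)} .
\]

The first estimate says that every hidden model is realized by an ERGM.

\begin{proposition}\label{hidden}
Let $T$ be a density polynomial, and let $x_\alpha$, $\alpha\in\Sigma$, be distinct numbers in $(0,1)$. Let $Q_Y$ be the law under which the $X_{Ik}$ are independent Bernoulli variables with means $x_{Y_I}$. There is a directed ERGM of arity $r$ with $Z_n=(1+O(n^{-3}))\mathcal Z_n$ and, uniformly in $X$,
\[
\PP_n(X)\le\left(1+O(n^{-3})\right)\sum_Y\mu_n(Y)Q_Y(X).
\]
In particular, $\PP_n$ is within $O(n^{-3})$ of $\sum_Y\mu_n(Y)Q_Y$ in total variation. If $T=T'+\gamma T''$ with $\gamma>0$, the patterns can be chosen independent of $\gamma$, and $\beta$ affine in $\gamma$.
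\end{proposition}

For graphs we use a variant which also covers the undirected case.

\begin{proposition}\label{hidden2}
Let $r=2$, let $T$ be a density polynomial, and let $m_\alpha$, $\alpha\in\Sigma$, be distinct numbers in $[\frac34,\frac{15}{16})$. There are a directed and an undirected graph model with the following property. The law $\PP_n$ is within $O(n^{-3})$ in total variation of the law of $X$ in a pair $(X,Y)$ with $Y\sim\mu_n$ and
\begin{align*}
\EE[e(X)\mid Y]&=\av{m_{Y_i}}+O(n^{-1}),\\
\Var(e(X)\mid Y)&\le Cn^{-2}\left(1+\#\{i:m_{Y_i}\ne\tfrac34\}\right).
\end{align*}
The last assertion of Proposition~\ref{hidden} holds here as well.
\end{proposition}

Next we record a Peierls type bound.

\begin{proposition}\label{stable}
Let $\mu\propto e^{-\Phi}$ be a probability measure on $\{0,1\}^N$, and let $\kappa>0$. Outside an event of probability at most $(1+e^{-\kappa})^N-1$, a sample $Y$ satisfies
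\[
\Phi(Y')>\Phi(Y)-\kappa\,\#\{z:Y'_z\ne Y_z\}\qquad\text{for all }Y'\ne Y .
\]
\end{proposition}

Lastly we compare graph models of consecutive sizes.

\begin{proposition}\label{clone}
In every graph model there are numbers $\Gamma_n\ge0$, $n\ge2$, with $\sum_{n\le N}\Gamma_n\le CN$, such that for every set $\mathcal A$ of graphs on $[n-1]$,
\[
\PP_n(\mathcal A)^2\le e^{\Gamma_n}\,\PP_{n-1}(\mathcal A)\,\PP_{n+1}(\mathcal A).
\]
Here $\mathcal A$ also denotes the event that the restriction of $X$ to $[n-1]$ lies in $\mathcal A$.
\end{proposition}

\section{Proofs}\label{PROOFS}

We first prove the estimates of Section~\ref{ESTIMATES}.

\begin{proof}[Proof of Proposition~\ref{hidden}]
For $x\in[-1,1]$, let $\delta(x)$ be the distance from $x$ to $\{x_\alpha\}$, and let $\alpha(x)$ be a color attaining it. By Hermite interpolation there is a polynomial $\varphi_\alpha$ which equals $1$ at $x_\alpha$ and $0$ at the other points $x_{\alpha'}$, and whose first eleven derivatives vanish at all these points. Put $\chi(x)=\prod_\alpha(x-x_\alpha)^{12}$. On $[-1,1]$,
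\begin{equation}\label{flat}
|\varphi_\alpha(x)-\mathbf 1\{\alpha(x)=\alpha\}|\le C\delta(x)^{12},\qquad \chi(x)\asymp\delta(x)^{12}.
\end{equation}
Let $\xi_I=n^{-1}\sum_kX_{Ik}$, and let $\varphi(\xi)$ be the array with entries $\sum_\alpha\varphi_\alpha(\xi_I)\,\alpha\in\mathbb R^q$. Define
\begin{equation}\label{ham}
\begin{split}
n^{-r}\mathcal H_n(X)={}&\av{\sum_\alpha\varphi_\alpha(\xi_I)\big[\xi_I\log x_\alpha+(1-\xi_I)\log(1-x_\alpha)\big]}\\
&-T(\varphi(\xi))-\Lambda\av{\chi(\xi_I)}.
\end{split}
\end{equation}
Expand the polynomials and give each factor $\xi_I$ its own summation variable. This shows that~\eqref{ham} has the form~\eqref{ERGM}, with the constant term corresponding to a pattern without edges.

Put $Y(X)_I=\alpha(\xi_I)$. By~\eqref{lip} and~\eqref{flat}, replacing each $\varphi_\alpha(\xi_I)$ by $\mathbf 1\{Y(X)_I=\alpha\}$ changes the first two terms of~\eqref{ham} by at most $C\av{\delta(\xi_I)^{12}}$. So if the constant $\Lambda$ is large enough,
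\begin{equation}\label{factor}
e^{\mathcal H_n(X)}=e^{-n^rT(Y(X))}\,Q_{Y(X)}(X)\,e^{-\Delta(X)},
\qquad 0\le\Delta(X)\le Cn^r\av{\delta(\xi_I)^{12}}.
\end{equation}
If $T=T'+\gamma T''$, we may take $\Lambda$ affine in $\gamma$.

Under $Q_Y$ we have $\delta(\xi_I)\le|\xi_I-x_{Y_I}|$, whose twelfth moment is $O(n^{-6})$. Hence $\Delta$ has mean $O(n^{-3})$. By Hoeffding's inequality, $Q_Y(Y(X)\ne Y)\le Ce^{-cn}$. Thus the measure $e^{-\Delta}\mathbf 1\{Y(X)=Y\}\,Q_Y$ is at most $Q_Y$ and has mass $1-O(n^{-3})$, uniformly in $Y$. Multiplying by $e^{-n^rT(Y)}$ and summing over $Y$ gives both estimates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{hidden2}]
In the directed case, apply Proposition~\ref{hidden} with $x_\alpha=m_\alpha$.

In the undirected case, choose $\omega_\alpha\in[0,\frac14)$ with $\frac34+\frac32\omega_\alpha-3\omega_\alpha^2=m_\alpha$. Split the color $\alpha$ into two \emph{shades} of weights $\omega_\alpha$ and $\frac12-\omega_\alpha$, discarding a shade of weight zero. The weights $\omega(\sigma)$ of the shades $\sigma$ are all distinct. Put
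\[
x_\sigma=\tfrac12\left(1-\omega(\sigma)^2\right),\qquad p_{\sigma\tau}=x_\sigma+x_\tau\in(0,1),\qquad
\xi_i=\frac1n\sum_jX_{ij}-\frac{e(X)}2 .
\]
For an assignment $\tilde Y$ of shades to the nodes, let $Q_{\tilde Y}$ be the law of the simple graph with independent edges of probabilities $p_{\tilde Y_i\tilde Y_j}$. Under this law $\xi_i$ has mean $x_{\tilde Y_i}+O(n^{-1})$ and subgaussian fluctuations of order $n^{-1/2}$.

Repeat the previous construction with shades in place of colors, letting $T$ depend only on the underlying colors. Replace the first term of~\eqref{ham} by
\[
\frac12\av{\sum_{\sigma,\tau}\varphi_\sigma(\xi_i)\varphi_\tau(\xi_j)\big[X_{ij}\log p_{\sigma\tau}+(1-X_{ij})\log(1-p_{\sigma\tau})\big]}.
\]
The resulting patterns are forests. When the $\varphi_\sigma$ are replaced by indicators, $n^2$ times this term equals $\log Q_{\tilde Y}(X)+\sum_i\log\omega(\tilde Y_i)$ with $\tilde Y=\tilde Y(X)$; the last sum comes from the terms $i=j$. So~\eqref{factor} holds with the extra factor $\prod_i\omega(\tilde Y_i)$. As before, $\PP_n$ is within $O(n^{-3})$ of the mixture of the $Q_{\tilde Y}$ with weights proportional to $e^{-n^2T(Y)}\prod_i\omega(\tilde Y_i)$, where $Y$ is the coloring underlying $\tilde Y$.

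The shades of each color have total weight $\frac12$. Hence $Y\sim\mu_n$, and given $Y$ the shades are independent, with probabilities $2\omega(\sigma)$. We have $\EE[e(X)\mid\tilde Y]=(1-\frac1n)\av{2x_{\tilde Y_i}}$ and $\Var(e(X)\mid\tilde Y)\le n^{-2}$. Given $Y_i=\alpha$, the mean of $2x_{\tilde Y_i}$ is
\[
1-2\omega_\alpha^3-2\left(\tfrac12-\omega_\alpha\right)^3=m_\alpha ,
\]
and $\tilde Y_i$ is deterministic if $m_\alpha=\frac34$. The two formulas follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stable}]
Flipping a fixed nonempty set $A$ of coordinates is a bijection. So the set of $Y$ for which this lowers $\Phi$ by at least $\kappa|A|$ has probability at most $e^{-\kappa|A|}$. Now sum over $A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{clone}]
Let $X^0$ be a graph on $[n-1]$, and let $X'$ and $X''$ be two extensions of it by one node. Let $X$ be the graph on $[n+1]$ which contains both extensions and has no edge between the two new nodes. Give the old nodes weight $1$ and the new nodes weights $s,t\in[0,1]$. For a pattern $H$ with $v$ vertices, let $h_H(s,t)$ be the weighted number of homomorphisms from $H$ to $X$. Then $h_H=O(n^v)$, its first derivatives are $O(n^{v-1})$, and $\partial_s\partial_th_H=O(n^{v-2})$. Consequently $(n-1+s+t)^{2-v}h_H(s,t)$ has first derivatives $O(n)$ and mixed derivative $O(1)$. Evaluating at the corners of the square gives
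\begin{gather*}
|\mathcal H_n(X')-\mathcal H_{n-1}(X^0)|\le Cn,\\
\mathcal H_{n+1}(X)+\mathcal H_{n-1}(X^0)\ge\mathcal H_n(X')+\mathcal H_n(X'')-C .
\end{gather*}
Put $\zeta(X^0)=\sum_{X'}e^{\mathcal H_n(X')-\mathcal H_{n-1}(X^0)}$. Then
\begin{align*}
Z_n\PP_n(\mathcal A)&=\sum_{X^0\in\mathcal A}e^{\mathcal H_{n-1}(X^0)}\zeta(X^0),\\
Z_{n+1}\PP_{n+1}(\mathcal A)&\ge e^{-C}\sum_{X^0\in\mathcal A}e^{\mathcal H_{n-1}(X^0)}\zeta(X^0)^2 .
\end{align*}
The Cauchy--Schwarz inequality gives the claim with
\[
\Gamma_n=C+\log\left(Z_{n-1}Z_{n+1}/Z_n^2\right).
\]
Taking $\mathcal A$ to be the set of all graphs shows that $\Gamma_n\ge0$. The sum of the $\Gamma_n$ telescopes, and $Z_{N+1}/Z_N\le2^{2N+1}e^{CN}$, so $\sum_{n\le N}\Gamma_n=O(N)$.
\end{proof}

We now prove the results of Section~\ref{RESULTS}.

\begin{proof}[Proof of Theorem~\ref{main}]
We construct a hidden model in which, with high probability, one relation $O$ is identically equal to $L(n)$ and all the other relations are sparse. Throughout, $n$ is large.

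\medskip\noindent\emph{Step 1: the axioms.}
Fix a deterministic Turing machine with one tape, with cells $0,1,2,\dots$, whose head starts at cell $0$ and never leaves the tape. Its input is a binary expansion of $n$, least significant digit first and possibly padded with zeros. It accepts if $n\in L$ and rejects otherwise, in time polynomial in the length of the input. A halting configuration is repeated forever. As in the proof of the Cook--Levin theorem~\cite{Si}, we write a configuration as a string over a finite alphabet, recording the state in the cell that holds the head. Each entry is then determined by the entries in the same and the adjacent cells one step earlier.

Let $\mathcal R$ consist of the binary relation symbols $\Act$, $\First$, $\Last$, $\Bit$, $\Less$, $\Next$, and $\Cell^g$ for each letter $g$. Consider the following axioms for a finite set carrying these relations and a relation $O$.
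\begin{enumerate}
\item[(A1)] The relations $\Act$, $\First$, $\Last$, $\Bit$ do not depend on their second argument, and are regarded as unary. Call the elements of $\Act$ active. The relations in $\mathcal R$ hold only for active elements, and $\Less$ is a strict linear order on these.
\item[(A2)] $\First$ holds at most for the least active element, and $\Last$ at most for the greatest. $\Next(a,b)$ holds only if $b$ is the immediate successor of $a$.
\item[(A3)] Exactly one element satisfies $\First$. Each active $a$ not satisfying $\Last$ has exactly one $b$ with $\Next(a,b)$.
\item[(A4)] For active $a,b$, exactly one $\Cell^g(a,b)$ holds; we regard $g$ as the entry at time $a$ in cell $b$. The first row of this table is an initial configuration on a string of binary digits followed by blanks, and $\Bit$ marks its digits $1$. Each later row follows from the preceding one by the rule of the machine, the cell beyond the last being treated as blank. The last row contains no nonhalting state.
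\item[(A5)] If the table contains the accepting state, then $O$ holds for all pairs. If it contains the rejecting state, then $O$ holds for no pair.
\end{enumerate}
By (A1)--(A3), the relations $\First$, $\Last$ and $\Next$ have their intended meanings. Using them, we can write all the axioms except (A3) as finitely many universal sentences, each in at most $20$ variables. Using equality and a dummy variable, we can arrange that each atomic formula contains two different variables.

Suppose the axioms hold with $\ell$ active elements, and let $b_0,\dots,b_{\ell-1}$ be the values of $\Bit$ in order. At time $t$ the head is in a cell numbered at most $t$, so the table is the true computation. Hence
\begin{equation}\label{correct}
\sum_tb_t2^t=n\quad\Longrightarrow\quad O\equiv L(n).
\end{equation}
Conversely, there is $\ell_0=(\log n)^{O(1)}$, with $\ell_0>\log_2n$, such that every set of at least $\ell_0$ elements carries a solution with $\ell=\ell_0$ and $\sum_tb_t2^t=n$.

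\medskip\noindent\emph{Step 2: the hidden model.}
The hidden configuration consists of $q$ binary relations on $[n]$, namely $F$, $O$, and those in $\mathcal S=\{E,S,U\}\cup\mathcal R$. For a relation $R$, write $\ov R_i=n^{-1}\sum_jR_{ij}$ and $\ov R=\av{R_{ij}}$. Put
\[
K=10^5,\qquad u=\ov F,\qquad w=u^8,\qquad \rho=\sum_{R\in\mathcal S}\ov R,\qquad D=\av{(\ov E_i-w)^2},
\]
and
\begin{align*}
G={}&\av{E_{ii'}\Big[(E_{ji}-E_{ji'})^2+\sum_{R\in\mathcal S}(R_{ij}-R_{i'j})^2\Big]},\\
B={}&\av{\ov{\First}_i\,(\ov S_i-1)^2}
+\av{\Next_{ij}\,(\ov S_i-2\ov S_j-\ov{\Bit}_i\,\ov U)^2}\\
&+\av{\ov{\Last}_i\,(\ov S_i-\ov{\Bit}_i\,\ov U)^2}.
\end{align*}
Let $M$ be the sum of the following terms:
\begin{enumerate}
\item[(M1)] $\av{E_{jj'}(R_{ij}-R_{ij'})^2}$ for each $R\in\mathcal R$, $\av{(U_{ij}-U_{i'j})^2}$, and $\av{(1-\ov{\Act}_i)S_{ij}}$;
\item[(M2)] for each universal sentence of Step 1, the fraction of tuples of nodes that violate it, with equality read as $E$;
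\item[(M3)] $(\ov{\First}-w)^{20}$ and $\av{\ov{\Act}_i\,(1-\ov{\Last}_i)\,(\ov{\Next}_i-w)^{20}}$.
\end{enumerate}
Finally, define
\begin{gather*}
T_0=\ov O(1-\ov O)+G+w^2D,\\
T=u^K+\rho^{K/2}+T_0+u^{K/2}(M+B)+u^{7K/4}\,\ov U .
\end{gather*}
This is a density polynomial, and each displayed term is nonnegative.

The roles of the terms are as follows. The entropy of $F$ competes with $u^K$ and makes $u^K$ roughly $1/n$. The term $T_0$ divides the nodes into classes of size about $wn$, and $M$ imposes the axioms on the set of classes. The term $B$ finds the digits of $n$ by repeated halving, in a unit given by the size of a row of $U$. The last term makes that unit a single node.

Consider the bounds
\begin{equation}\label{urange}
n^{-1.02/K}\le u\le(q/n)^{1/K}.
\end{equation}
With $\lambda=n^2u^{7K/4}$, they imply
\begin{equation}\label{scales}
\begin{gathered}
n^{-0.0001}\le w\le Cn^{-8/K},\qquad n^{-0.51}\le u^{K/2}\le Cn^{-1/2},\\
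n^{0.215}\le\lambda\le Cn^{1/4}.
\end{gathered}
\end{equation}
Call $(F,E)$ \emph{admissible} if~\eqref{urange} holds, $E$ is an equivalence relation, and $|\ov E_i-w|\le n^{-1/5}$ for all $i$. Each class then has between $wn/2$ and $2wn$ nodes, and the number $m$ of classes satisfies $\ell_0\le m\le2n^{0.0001}$. Call $Y$ \emph{regular} if $(F,E)$ is admissible, $O$ is constant, and nodes in the same class have the same row in every relation of $\mathcal S$. In that case $T_0=w^2D$.

Each admissible pair has the following regular completions, which we call \emph{correct}. On the set of classes, fix a solution of the axioms with $\ell=\ell_0$ and $\sum_tb_t2^t=n$, and pull it back to the nodes. Let every row of $U$ be the set $\{1\}$. Let the row of $S$ on the $t$th active class be any set of $\lfloor n/2^t\rfloor$ nodes, and let the other rows of $S$ be empty. The number of choices for $S$ is
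\[
\Pi=\prod_{t\ge0}\binom n{\lfloor n/2^t\rfloor}.
\]
For these completions $B=0$, $M\le2n^{-4}$, $\ov U=1/n$ and $\rho\le C\ell_0w$. Since $w^{K/2}=u^{4K}=O(n^{-4})$, they satisfy
\begin{equation}\label{reference}
n^3T=n^3(u^K+w^2D)+\lambda+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the scale.}
Take $m=\lceil n^{8.08/K}\rceil$. Let $F$ be any relation with $\lfloor n^2m^{-1/8}\rfloor$ pairs, and let $E$ have $m$ classes with sizes as equal as possible. Then $u\le n^{-1.01/K}$, $u\sim n^{-1.01/K}$ and $\ov E_i-w=O(n^{-1})$, so $(F,E)$ is admissible. By~\eqref{reference}, a correct completion has $n^3T=O(n^{1.99})$. There are at least $u^{-un^2}$ choices of $F$. Therefore
\begin{equation}\label{Zlower}
\exp\left(n^{2-1.01/K}\right)\le\mathcal Z_n\le2^{qn^2}.
\end{equation}
It follows that $\mu_n(T>q/n)\le(2/e)^{qn^2}$. If $T\le q/n$, then the upper bound in~\eqref{urange} holds, and
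\begin{equation}\label{apriori}
\rho\le Cn^{-2/K},\qquad T_0\le q/n .
\end{equation}
If in addition $u<n^{-1.02/K}$, then each of the $q$ relations, or its complement, has density at most $n^{-1.02/K}$. There are only $\exp(O(n^{2-1.02/K}\log n))$ such configurations, each of weight at most $1$. By~\eqref{Zlower}, both~\eqref{urange} and~\eqref{apriori} hold outside an event of probability $e^{-n}$.

\medskip\noindent\emph{Step 4: regularity.}
Apply Proposition~\ref{stable} with $\Phi=n^3T$ and $\kappa=n^{1/10}$. Outside an event of probability $\exp(-n^{1/20})$, its conclusion holds together with~\eqref{urange} and~\eqref{apriori}. We show that every such $Y$ is regular.

Let $Y'$ have the same $F$ as $Y$, and differ from $Y$ in $hn^2$ bits, where $h\le n^{-1/2}$. Then $T(Y')\ge T(Y)-n^{-9/10}h$. By~\eqref{apriori}, the term $\rho^{K/2}$ changes by $O(n^{-1+2/K}h)$. By~\eqref{lip} and~\eqref{scales}, the last two terms of $T$ change by $O(n^{-1/2}h)$. Hence
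\begin{equation}\label{local}
T_0(Y')\ge T_0(Y)-Cn^{-1/2}h .
\end{equation}
We apply this to three choices of $Y'$.

First, replace $O$ by the nearer of the two constant relations. Here $h=\min(\ov O,1-\ov O)=O(n^{-1})$, and $T_0$ falls by at least $h/2$. So $h=0$, and $O$ is constant.

Second, we replace one node by a copy of another, as in Zykov's symmetrization~\cite{Zy}. For a node $v'$, let $G(v')$ be the sum of the three averages obtained from $G$ by fixing one of $i,i',j$ at $v'$. Its mean over $v'$ is $3G$. By~\eqref{apriori} we can therefore choose $v'$ with
\[
G(v')+w^2(\ov E_{v'}-w)^2\le3q/n .
\]
Given any node $v$, let $\pi$ send $v$ to $v'$ and fix all other nodes. Put $R'_{ij}=R_{\pi(i)\pi(j)}$ for $R\in\mathcal S$, so that $h=O(n^{-1})$. The new value of $G$ is at most $G+G(v')/n+O(n^{-2})=G+O(n^{-2})$. The new row averages of $E$ are $\ov E_{\pi(i)}+O(n^{-1})$, so the new value of $D$ is
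\[
D+\frac{(\ov E_{v'}-w)^2-(\ov E_v-w)^2}{n}+O\left(n^{-1}\sqrt D+n^{-2}\right).
\]
As $w^2\sqrt D=O(n^{-1/2})$, we obtain
\[
T_0(Y')\le T_0(Y)-n^{-1}w^2(\ov E_v-w)^2+O(n^{-3/2}).
\]
Now~\eqref{local} gives $|\ov E_v-w|\le Cn^{-1/4}/w\le n^{-1/5}$ for every $v$.

Third, we round $E$ to an equivalence relation by Broder's min-wise sampling~\cite{Br}. Let $N_i=\{j:E_{ij}=1\}$. We have just shown that $|N_i|\ge wn/2$. Order the nodes uniformly at random, and let $\pi(i)$ now denote the first element of $N_i$. Put
\[
E'_{ii'}=\mathbf 1\{\pi(i)=\pi(i')\},\qquad R'_{ij}=R_{\pi(i)j}\quad(R\in\mathcal S\setminus\{E\}).
\]
Then $G$ vanishes at $Y'$. The node $\pi(i)$ is uniform on $N_i$, and $\pi(i)\ne\pi(i')$ with probability $|N_i\triangle N_{i'}|/|N_i\cup N_{i'}|$. Taking expectations over the order,
\begin{align*}
\EE\av{|R'_{ij}-R_{ij}|}&\le\frac2w\av{E_{ii'}(R_{ij}-R_{i'j})^2}\qquad(R\ne E),\\
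\EE\av{E_{ii'}(1-E'_{ii'})}&\le\frac2w\av{E_{ii'}(E_{ij}-E_{i'j})^2},\\
\EE\av{(1-E_{ji})E'_{ji}}&\le\frac2w\av{(1-E_{ji})E_{ji'}E_{ii'}}\le\frac2w\av{E_{ii'}(E_{ji}-E_{ji'})^2}.
\end{align*}
In the last line we used that $E'_{ji}=1$ implies $\pi(j)\in N_i$. Summing, we find an order for which $h\le2G/w$, and this is at most $n^{-1/2}$. Since $D$ changes by at most $2h$, inequality~\eqref{local} gives
\[
G\le\left(2w^2+Cn^{-1/2}\right)\frac{2G}w=o(1)\,G .
\]
Thus $G=0$ and $h=0$. So $Y=Y'$, and $Y$ is regular.

\medskip\noindent\emph{Step 5: the computation.}
Fix an admissible pair $(F,E)$ with $m$ classes. Condition on this pair and on regularity of $Y$. The completions then have probabilities proportional to the weights
\[
\exp\left(-n^3\left[\rho^{K/2}+u^{K/2}(M+B)+u^{7K/4}\,\ov U\right]\right).
\]
By~\eqref{reference}, the correct completions have total weight at least $\Pi e^{-\lambda-1}$.

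Call a regular completion \emph{legal} if the terms (M1) vanish and the structure induced on the classes satisfies (A1)--(A5). This makes sense, because the vanishing of the first terms in (M1) means that each $R\in\mathcal R$ is pulled back from a relation on the classes.

We claim that an illegal completion has $M\ge(w/2)^{21}/n$. The first nonzero term in the list (M1), if there is one, is at least $(w/2)^2/n$. If there is none and a universal sentence fails, it fails on a product of at most $20$ classes, and so contributes at least $(w/2)^{20}$. If only (A3) fails, then a set of classes which should have one element has none or at least two. Its density differs from $w$ by at least $w/2$, so (M3) contributes at least $(w/2)^{21}$. This proves the claim.

By~\eqref{scales}, each illegal completion has weight at most $\exp(-n^{1.4})$. There are at most $2^{qmn}\le\exp(n^{1.01})$ regular completions. So the illegal ones have conditional probability at most $e^{-n}$.

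Now consider a legal completion, with $\ell\le m$ active classes and digits $b_t$. All rows of $U$ equal one set, whose size we call $d$. Let $s_t$ be the size of the row of $S$ on the $t$th active class, and put $s_t=0$ for $t\ge\ell$. The other rows of $S$ are empty. Define integers
\[
z_{-1}=s_0-n,\qquad z_t=s_t-2s_{t+1}-b_td\quad(0\le t<\ell),\qquad z=\sum_{t=-1}^{\ell-1}|z_t| .
\]
Then $n^2B\ge(w/2)^2\sum_tz_t^2\ge(w/2)^2z$. By~\eqref{scales}, the weight of the completion is at most
\begin{equation}\label{weight}
\exp\left(-n^{0.48}z-\lambda d\right).
\end{equation}

We count the legal completions with given $z$ and $d$. There are at most $2^{qm^2}$ structures on the classes, $n^d$ choices of $U$, and $(2m+2)^z$ vectors $(z_t)$. These data determine the $s_t$. Induction on $t$ gives $|s_t-n/2^t|\le z+d$ for all $t\ge0$. Both $s_t$ and $\lfloor n/2^t\rfloor$ vanish for $t\ge m$, and $\binom ns\le n^{|s-s'|}\binom n{s'}$ for $0\le s,s'\le n$. So there are at most $n^{m(z+d+1)}\Pi$ choices of $S$. Altogether the count is at most $\Pi\exp(n^{0.01}(z+d+1))$. With~\eqref{weight}, the conditional probability of a legal completion with values $(z,d)$ is at most
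\begin{equation}\label{zd}
\exp\left(1+n^{0.01}(z+d+1)-n^{0.48}z-\lambda(d-1)\right).
\end{equation}

If $z=0$, then $n=d\sum_tb_t2^t$, so $d\ge1$. Hence every possible pair other than $(z,d)=(0,1)$ has $z\ge1$ or $d\ge2$. For such pairs, since $n^{0.48}\ge3\lambda$,
\[
n^{0.48}z+\lambda(d-1)\ge\lambda(z+d+1)/3 .
\]
As $\lambda\ge n^{0.215}$, the sum of~\eqref{zd} over these pairs is at most $\exp(-n^{1/5})$. In the remaining case $\sum_tb_t2^t=n$, and $O\equiv L(n)$ by~\eqref{correct}. All these bounds are uniform in $(F,E)$.

\medskip\noindent\emph{Step 6: conclusion.}
We have shown that, with $\mu_n$-probability at least $1-2\exp(-n^{1/20})$,
\[
O\equiv L(n)\qquad\text{and}\qquad u+\rho=O(n^{-1/K}).
\]
Apply Proposition~\ref{hidden}. Assign $p_0$ to the color in which no relation holds, $p_1$ to the color in which only $O$ holds, and other distinct rational numbers to the remaining colors. For $Y$ as above, $e(X)$ is under $Q_Y$ an average of $n^3$ independent Bernoulli variables, with mean $p_{L(n)}+O(n^{-1/K})$. Hoeffding's inequality gives the main estimate with $c=1/(2K)$. By symmetry, $\PP_n(X_{123}=1)=\EE_n[e(X)]+O(n^{-1})$. Finally, \eqref{Zlower} gives $\psi_n=O(n^{-1})$.
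\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $n\in\partial L$, and put $\varepsilon=\max(\varepsilon_n,\varepsilon_{n+1})$. This is positive, because the empty graph has positive probability. So we may assume that $n$ is large. If $n\in L$, let $\mathcal A$ be the set of graphs on $[n-1]$ with edge density above $(p_0+p_1)/2$. If $n\notin L$, let $\mathcal A$ be the complement of that set. Deleting one or two nodes changes the edge density by $O(n^{-1})$. Hence $\PP_n(\mathcal A)\ge1-\varepsilon$ and $\PP_{n+1}(\mathcal A)\le\varepsilon$.

Proposition~\ref{clone} gives $(1-\varepsilon)^2\le e^{\Gamma_n}\varepsilon$, and therefore $\log(1/\varepsilon)\le\Gamma_n+\log4$. Summing over $n$ proves the bound. If $\varepsilon_n\to0$, the summands tend to infinity, so their number is $o(N)$.
\end{proof}

In the last two proofs, the hidden configuration consists of three subsets $O,S,U$ of $[n]$, with densities $o,s,u$. We write colors as triples $(O_i,S_i,U_i)$.

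\begin{proof}[Proof of Theorem~\ref{parity}]
For $a,b>0$, put
\begin{align*}
T={}&2(a+b+3)\,o(1-o)+o\left[a(2s-1)^2+b(2u-1)^2\right]\\
&+(1-o)\left[(2s-1)^2+(2u-1)^2\right].
\end{align*}
Replacing $O$ by the nearer of $\emptyset$ and $[n]$ lowers $n^2T$ by at least $n$ for each changed bit. By Proposition~\ref{stable}, $o\in\{0,1\}$ with probability $1-O(ne^{-n})$. Moreover,
\[
\frac{\mu_n(o=1)}{\mu_n(o=0)}=\frac{\Theta_n(a)\Theta_n(b)}{\Theta_n(1)^2},
\qquad
\Theta_n(t)=\sum_{k=0}^n\frac{\binom nk}{\binom n{\lfloor n/2\rfloor}}\,e^{-t(2k-n)^2}.
\]
By dominated convergence, $\Theta_n(t)$ tends to $\sum_{j\text{ even}}e^{-tj^2}$ along even $n$, and to $\sum_{j\text{ odd}}e^{-tj^2}$ along odd $n$. The first sum is at least $1$ and tends to infinity as $t\to0$. The second tends to zero as $t\to\infty$. Choose $a$ so small that the limiting ratio along even $n$ exceeds $2/\varepsilon$ for every $b$. Then choose $b$ so large that the limiting ratio along odd $n$ is less than $\varepsilon/2$.

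Apply Proposition~\ref{hidden2} with $m_\alpha>0.9$ for the colors with $O_i=1$, and $m_\alpha<0.8$ for the others. Since $\Var(e(X)\mid Y)=O(n^{-1})$, the two probability bounds follow. The mean of $e(X)$ is thus at least $0.855$ for large even $n$ and at most $0.81$ for large odd $n$. It differs from $\PP_n(X_{12}=1)$ by $O(n^{-1})$. Both limiting ratios are positive and finite, so the variance is bounded below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{variance}]
(i) We use conditional centering, as in Chatterjee~\cite{Ch}. Let $z$ range over the possible edges, and let $\nabla_z$ denote the difference between the values at $X_z=1$ and $X_z=0$. For a pattern with $v$ vertices, $O(n^{v-2})$ maps send some edge to $z$, and each of them uses a bounded number of other edges. So
\[
|\nabla_z\mathcal H_n|\le C,\qquad\sum_{z'\ne z}|\nabla_z\nabla_{z'}\mathcal H_n|\le C .
\]
Let $\eta_z=(1+e^{-\nabla_z\mathcal H_n})^{-1}$ be the conditional mean of $X_z$ given the other edges, and put $W=\sum_z(X_z-\eta_z)$. Then $\EE_n[W]=0$, $\eta_z(1-\eta_z)\ge c$ and $|\nabla_zW|\le C$. For every function $g$,
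\[
\EE_n[Wg]=\sum_z\EE_n\left[\eta_z(1-\eta_z)\nabla_zg\right].
\]
Taking $g=e(X)$ gives $\operatorname{Cov}_n(W,e(X))\ge c$, and taking $g=W$ gives $\EE_n[W^2]\le Cn^2$. The claim follows from the Cauchy--Schwarz inequality.

(ii) Put $\gamma=(\log2)/(2\theta)$ and
\[
T=4o(1-o)+\av{U_i(1-S_iO_i)}+\gamma s^2 .
\]
Replacing $O$ by the nearer of $\emptyset$ and $[n]$ lowers $n^2T$ by at least $n$ for each changed bit. So does removing from $U$ a node outside $S\cap O$. By Proposition~\ref{stable} we may condition on the event that $o\in\{0,1\}$ and $U\subset S\cap O$, at a cost of $O(ne^{-n})$ in total variation. The configurations with given $o$ and with $|S|=k$ then have total weight
\[
A_o(k)=2^{ok}\binom nk e^{-\gamma k^2}.
\]
The quantity
\[
\log\frac{A_o(k+1)}{A_o(k)}=o\log2+\log\frac{n-k}{k+1}-\gamma(2k+1)
\]
decreases by at least $2\gamma$ at each step, and it is $O(1)$ at
\[
k_n=\left\lfloor\frac1{2\gamma}\log\frac n{\log n}\right\rfloor .
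\]
Hence $A_o(k)\le A_o(k_n)\exp(C|k-k_n|-\gamma(k-k_n)^2)$. It follows that $\sum_kA_o(k)\asymp A_o(k_n)$, and so
\[
\mu_n(o=0)\asymp2^{-k_n}\asymp\left(\frac{\log n}n\right)^\theta,
\qquad \EE\left[|S|^2\mid o\right]=O(\log^2n).
\]

Apply Proposition~\ref{hidden2} with $m_{(1,0,0)}=\frac34$. The patterns do not depend on $\theta$, and the parameter is affine in $\theta^{-1}$. All but $|S|$ of the nodes have color $(o,0,0)$. Thus the conditional means of $e(X)$ given $o=0$ and given $o=1$ have different limits, and the variance is at least $c\,\mu_n(o=0)$. On the other hand,
\[
\EE\left[\left(e(X)-\tfrac34\right)^2\right]\le\mu_n(o=0)+Cn^{-2}\,\EE\left[(1+|S|)^2\mid o=1\right]
\le C\left(\frac{\log n}n\right)^\theta,
\]
because $\theta\le2$. Passing to $\PP_n$ changes the variance by $O(n^{-3})$.
\end{proof}

\end{document}
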